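\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\mean}{\mathfrak m}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\title[Observation windows for left inversion]{Observation windows for left
inversion of output-quantized linear systems: the sharp worst-case exponent
for generic matrices with all coordinates measured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A scalar linear system with finite inputs and a uniform output quantizer is
left D-invertible in one step or not at all. We study what replaces this fact
in dimension $d\ge2$. The window of a system is the number of steps over which
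its outputs must be observed to recover an input symbol. Suppose that the
quantization rate is below the critical rate of D-invertibility by a factor
$1+\varepsilon$. If the entries of the dynamic matrix are algebraically
independent and all coordinates are measured, the largest window over all
input matrices and alphabets has exact order $\varepsilon^{1-d}$, except that
for planar saddles our upper bound has an extra logarithm. With fewer measured
coordinates the largest window is infinite. The upper bound still holds, with
a constant depending on the system, for each observable system with no
eigenvalue of modulus zero or one. For every even $d\ge4$ and every
$\theta<d-2$ we construct one such system, with a nongeneric matrix, whose
window is at least of order $\varepsilon^{-\theta}$.
\end{abstract}

\maketitle

\section{Introduction}

A system is left invertible when its inputs can be read back from its outputs.
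To build an inverse one must also know how many outputs are needed to decide
one input, since this number fixes the delay and the memory of the inverse.

We consider this question for discrete-time linear systems whose inputs range
over a finite alphabet and whose outputs pass through a uniform quantizer.
Refining the quantizer creates a safety margin, and we ask how the length of
the observation window depends on it.

Left invertibility of these systems was studied by Dubbini, Piccoli and Bicchi,
first in the contractive case \cite{DPB0} and then in \cite{DPB}. They reduce
it, for matrices with algebraically independent entries, to left
D-invertibility, a property of differences of trajectories
\cite[Theorem 6]{DPB}. Under a boundary condition they test D-invertibility of
observable hyperbolic systems on a finite graph \cite[Theorem 7]{DPB}. In
dimension one they show that a D-invertible system needs a single step
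\cite[Proposition 2]{DPB}. Dubbini, Monge and Bicchi \cite{DMB} continue the
scalar theory for algebraic gains. The criterion behind D-invertibility,
separation of outputs in amplitude, appears in communication theory in
\cite{HSGB}. For the related problem of predicting quantized outputs from
\emph{known} inputs, Fan and Tarraf \cite{FT} construct observers for stable
plants whose memory is logarithmic in the inverse distance between the forced
responses and the thresholds. Escape times of linear systems without inputs are
bounded in \cite{DLNOW}. We know of no earlier lower bound on the window of a
left inverse in terms of the margin.

The aim of this paper is to find how far the one-step result of \cite{DPB}
extends. A hyperbolic system forgets perturbations exponentially fast, so one
might expect a window of order $\log(1/\varepsilon)$ at margin $\varepsilon$.
This fails for every matrix of size $d\ge2$ with algebraically independent
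entries. When all coordinates are measured, the worst case over alphabets has
order $\varepsilon^{1-d}$, with a logarithmic gap left only for planar saddles
(Theorem \ref{main}). The scalar case is thus the one in which the exponent
$d-1$ vanishes. The alphabets that attain the bound depend on $\varepsilon$. For
a single observable hyperbolic system the exponent is at most $d-1$ (Theorem
\ref{upper}), and in even dimensions $d\ge4$ no exponent below $d-2$ is valid
for all such systems (Theorem \ref{single}).

The upper bound combines the closing lemma of hyperbolic dynamics \cite{KH}
with the pigeonhole principle, a combination familiar from ergodic optimization
\cite{BQ}. A direct count gives $\varepsilon^{-d}$. We gain one power by
adapting the size of the boxes to the distance from the thresholds. For the
lower bound we run a counter on the faces of a cube. The quantizer imposes only
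inequalities, and a conservation law turns them into equations. The single
system stores words in the digits of its coordinates, as in \cite{Moore}.

Section 2 gives a planar example, Section 3 the definitions, and Section 4 the
background. Section 5 states the main result and treats the case in which all
coordinates are measured. Section 6 deals with fewer outputs than states.
Sections 7 and 8 contain examples and conclusions. Four technical lemmas are
proved in the Appendix, and Section 9 lists the notations.

\section{An illustrative example}

Two trajectories can have the same outputs at quantization rate $\delta$ only if
their measured coordinates differ by less than $\delta$. Suppose that two
coordinates are measured and that the difference $z$ obeys
\[
z_1(t+1)=z_2(t)+v_1(t),\qquad z_2(t+1)=v_2(t),
\]
where the input difference $v(t)$ is $0$ or one of the vectors
\[
\pm v^j=\pm\Big(1+\frac{j+1}N,\ -\frac jN\Big),\qquad 0\le j<N .
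\]
The input $v^j$ sends $(1,-(j+1)/N)$ to $(1,-j/N)$. Hence the $N$ nonzero inputs
$v^{N-1},\dots,v^0$ keep $z$ in the square $[-1,1]^2$.

If $\pm v^j$ follows $\pm v^i$, the next state has $|z_1|\ge1+(j+1-i)/N$. If it
follows $0$, the next state has $|z_1|\ge1+1/N$. So, as long as $|z_1|<1+1/N$,
each nonzero input is preceded by one of larger index, which cannot go on
forever. At rate $\delta=1+1/(2N)$ the margin is of order $1/N$, and yet
differences can stay below $\delta$ for $N$ steps.

The state slides along a side of the square, and its position counts the steps.
A face of a cube in $\R^d$ has room for $N^{d-1}$ positions. We shall make a
generic matrix visit that many positions without allowing any cycle.

\section{Basic setting}

We use the following conventions:
\begin{itemize}
\item $\|\cdot\|$ is the maximum norm, or the induced matrix norm;
\item $\pi_p$ projects $\R^d$ on its first $p$ coordinates, and $e_1,\dots,e_d$
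is the canonical basis;
\item a sign vector is an element of $\{-1,1\}^d$;
\item $c,C$ are positive constants that may change from line to line.
\end{itemize}
As in \cite{DPB}, the systems have the form
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=\big\lfloor\pi_px(t)/\delta\big\rfloor .
\end{equation}
Here $x(t)\in\R^d$ with $d\ge2$, the input $u(t)$ lies in a finite set
$\U\subset\R^m$ with at least two elements, and $\delta>0$ is the rate. The
difference system is
\begin{equation}\label{diff}
z(t+1)=Az(t)+Bv(t),\qquad v(t)\in\U-\U .
\end{equation}
An \emph{orbit} is a solution of \eqref{diff} on an interval of times. It is
\emph{proper} if some $v(t)$ is nonzero.

\begin{Definition}
Let $l\ge0$ and $k\ge1$. The system is $(l,k)$-invertible if any two
trajectories with the same outputs for $-l\le t\le k$ have the same input at time
$0$. It is $(l,k)$-D-invertible if every orbit with $\|\pi_pz(t)\|<\delta$ for
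$-l\le t\le k$ has $v(0)=0$. The window $\tau(\delta)$ and the D-window
$\tau_D(\delta)$ are the least values of $l+k$ with these properties, or $\infty$
if there are none. $\diamondsuit$
\end{Definition}

Clearly $\tau\le\tau_D$. If an orbit with $\|\pi_pz\|<\delta$ has $n$ consecutive
nonzero inputs, then $\tau_D(\delta)>n$.

\begin{Remark}\label{delay}
For nonsingular $A$, the case $l=0$ is uniform left invertibility in $k$ steps
as defined in \cite{DMB}. (The printed definition in \cite{DPB} omits the output
at time $0$. That output is needed, since two trajectories can merge at time
$1$.) We also let the inverse use $l$ earlier outputs, which can only shorten
the window. If $p=d$ and $\|A^{-1}\|\le1$, an orbit with $\|z\|<\delta$ can be
continued backwards by zero inputs. Then $\tau_D$ is attained with $l=0$ and is
a pure delay. $\diamondsuit$
\end{Remark}

\begin{Definition}
The critical rate $\delta^*$ is the infimum of $\sup_t\|\pi_pz(t)\|$ over all
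proper bi-infinite orbits. The system has margin $\varepsilon$ if
$(1+\varepsilon)\delta\le\delta^*$. The worst-case window
$\mathcal W_{A,p}(\varepsilon)$ is the supremum of $\tau(\delta)$ over all
$m,B,\U,\delta$ for which the system has margin $\varepsilon$. $\diamondsuit$
\end{Definition}

For $\delta>\delta^*$ the D-window is infinite. Under the hypotheses of Theorem
\ref{upper} it is finite for $\delta<\delta^*$.

\section{Background: hyperbolicity and algebraic independence}

We call $A$ \emph{hyperbolic} if it has no eigenvalue of modulus $0$ or $1$. Then
$\R^d=E_c\oplus E_e$, where $E_c$ and $E_e$ are the contractive and expansive
subspaces. Let $d_c,d_e$ be their dimensions and $P_c,P_e$ the projections. There
are $M\ge1$ and $0<\mu<1$ with
\[
\|A^tP_cz\|\le M\mu^t\|P_cz\|,\qquad\|A^{-t}P_ez\|\le M\mu^t\|P_ez\|
\qquad(t\ge0).
\]
Each bounded bi-infinite input has exactly one bounded response. A \emph{planar
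saddle} is a hyperbolic matrix with $d_c=d_e=1$.

The system is \emph{observable} if $\ker\pi_p$ contains no nonzero invariant
subspace of $A$. Then $z(t)$ is a linear function of
$\pi_pz(t),\dots,\pi_pz(t+d-1)$ and of the inputs in between. Iterating forwards
to cover the last states, we see that every orbit with at least $d$ steps obeys
\begin{equation}\label{obs}
\sup\|z(t)\|\le C\big(\sup\|\pi_pz(t)\|+\sup\|Bv(t)\|\big),
\end{equation}
with $C$ depending only on $A$ and $p$.

The next lemma is the argument of \cite[Theorem 6]{DPB}, with the window
recorded.

\begin{Lemma}\label{kron}
If the rows of the matrices $\pi_pA^t$, $t\ge0$, are linearly independent over
$\Z$, then $(l,k)$-invertibility and $(l,k)$-D-invertibility are equivalent. In
particular $\tau=\tau_D$.
\end{Lemma}

\begin{proof}
Take an orbit with $\|\pi_pz\|<\delta$ on $[-l,k]$ and write $v=u-u'$. Let $x'$
be a trajectory with input $u'$, so that $x'+z$ has input $u$. The two have the
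same outputs as soon as each $x_i'(t)$, $i\le p$, lies modulo $\delta$ in a
certain nonempty open interval. By Kronecker's theorem, finitely many linear
forms that are independent over $\Z$ have dense joint image in the torus. So a
suitable $x'(-l)$ exists.
\end{proof}

We call $A$ \emph{generic} if its entries are algebraically independent over
$\mathbb Q$. Almost every matrix is generic.

\begin{Lemma}\label{gen}
A generic matrix $A$ has the following properties.
\begin{itemize}
\item[(a)] It is hyperbolic, and Lemma \ref{kron} applies for every $p$.
\item[(b)] The rows $e_1^TA^j$, $0\le j<d$, are linearly independent.
\item[(c)] No sign vector lies in a proper invariant subspace, and no power
$A^t$, $t\ge1$, maps a sign vector to a sign vector.
\item[(d)] $e_1^T(\zeta I-A)^{-1}e_d\ne0$ for $|\zeta|=1$.
\end{itemize}
\end{Lemma}

\begin{proof}
An integer polynomial in the entries that is nonzero at some matrix is nonzero
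at $A$. For (a), apply this to $\det A$ and $\det(I-A\otimes A)$. An integer
relation among the rows of the $\pi_pA^t$ would hold for all scalar matrices,
and so is trivial. For (b), test on the shift matrix with ones just above the
diagonal. For (c), test $\det(\sigma,A\sigma,\dots,A^{d-1}\sigma)$ on a diagonal
matrix with distinct entries, and $A^t\sigma-\sigma'$ on the zero matrix.

For (d), let $q(\zeta)$ be the $(1,d)$ entry of the adjugate of $\zeta I-A$. If
$d=2$ it is a nonzero constant. If $d\ge3$, a root on the unit circle would also
be a root of $\zeta^{d-2}q(1/\zeta)$. The resultant of the two polynomials, taken
with formal degree $d-2$, equals $\pm1$ for the shift matrix, where $q=1$.
\end{proof}

\section{The worst-case window}

\begin{Theorem}\label{main}
Let $A\in\R^{d\times d}$ be generic, $d\ge2$, and let $0<\varepsilon\le1/2$.
\begin{itemize}
\item[(a)] If $A$ is not a planar saddle, then
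\[
c\,\varepsilon^{1-d}\le\mathcal W_{A,d}(\varepsilon)\le C\varepsilon^{1-d}.
\]
If $A$ is a planar saddle, then
$c\,\varepsilon^{-1}\le\mathcal W_{A,2}(\varepsilon)\le
C\varepsilon^{-1}\log(1/\varepsilon)$. The constants depend only on $A$, and the
lower bounds are attained with $B=I$ and $|\U|\le C/\varepsilon$.
\item[(b)] If $p<d$, then $\mathcal W_{A,p}(\varepsilon)=\infty$.
\end{itemize}
\end{Theorem}

Part (b) is proved in Section 6. The upper bounds in (a) are contained in the
following result, which needs no arithmetic hypothesis.

\begin{Theorem}\label{upper}
Suppose that the system \eqref{sys} is observable, that $A$ is hyperbolic, and
that the system has margin $\varepsilon\in(0,1/2]$. Then
$\tau_D(\delta)\le C\varepsilon^{1-d}$, with an extra factor $\log(1/\varepsilon)$
if $A$ is a planar saddle. For $p=d$ the constant depends only on $A$. For $p<d$
it depends only on $A$, $p$ and an upper bound for
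$\operatorname{diam}(B\U)/\delta$.
\end{Theorem}

\subsection{The upper bound}

Rescale so that $\delta=1$. Take an orbit on $[-n,n]$, $n\ge d$, with
$\|\pi_pz\|<1$ and $v(0)\ne0$. We must bound $n$. All states satisfy $\|z\|\le R$,
where $R=1$ if $p=d$ and $R$ is given by \eqref{obs} otherwise. Define the gap
$g(t)=1+\varepsilon-\|\pi_pz(t)\|$ and the tolerances
\[
\rho^+(t)=\min_{t<t'\le n}g(t')\mu^{t-t'},\qquad
\rho^-(t)=\min_{-n\le t'\le t}g(t')\mu^{t'-t}\qquad(-n\le t<n).
\]
All three lie between $\varepsilon$ and $2/\mu$. Put $\kappa=(1-\mu)/(8M)$. A pair
of times $i<j$ is a \emph{return} if
\[
\|P_c(z(j)-z(i))\|\le\kappa\rho^+(i),\qquad
\|P_e(z(j)-z(i))\|\le\kappa\rho^-(j).
\]

\begin{Lemma}\label{close}
One of the intervals $[-n,0]$ and $[1,n-1]$ contains no return.
\end{Lemma}

\emph{Proof:} See the Appendix. $\diamondsuit$

\begin{proof}[Proof of Theorem \ref{upper}]
Let $J$ be the interval given by Lemma \ref{close}. It is enough to bound $|J|$.

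Suppose first that $d_c\ge2$. Call $t$ \emph{tight} if $g(t)<\rho^+(t)$. Since
\[
\mu\rho^+(t-1)=\min\{g(t),\rho^+(t)\},
\]
the tolerance $\rho^+$ is multiplied by $\mu$ at each time that is not tight. So
a tight time with $\rho^+(t)<2^{j+1}\varepsilon$ is followed by at most $C(j+1)$
consecutive times that are not tight. For the same reason $J$ begins with at
most $C\log(1/\varepsilon)$ such times.

Fix $\rho=2^j\varepsilon\le2/\mu$ and consider the tight $t\in J$ with
$\rho\le\rho^+(t)<2\rho$. Their states lie in the layer
\[
\{z:\ \|z\|\le R,\ \ 1-2\rho\le\|\pi_pz\|\le1\}.
\]
Tile $\R^d$ by products of a cube of diameter $\kappa\rho$ in $E_c$ and a cube of
diameter $\kappa\varepsilon$ in $E_e$. Two of these times with states in the same
tile would form a return. The tiles meeting the layer have total volume at most
$C\rho$. Hence the number of these times is at most
$C\rho^{1-d_c}\varepsilon^{-d_e}=C\varepsilon^{1-d}2^{-j(d_c-1)}$, and
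\[
|J|\le C\log(1/\varepsilon)+C\varepsilon^{1-d}\sum_{j\ge0}(j+1)2^{-j(d_c-1)}
\le C\varepsilon^{1-d}.
\]
If $d_e\ge2$, reverse time. This replaces $(A,B)$ by $(A^{-1},-A^{-1}B)$ and
changes neither $\delta^*$ nor $\tau_D$.

There remains the planar saddle. Call $t^*$ a \emph{pinch} if
$g(t^*)\le g(t')\mu^{-|t'-t^*|}$ for all $t'$. A pinch in $J$ has
$\rho^\pm(t^*)\ge g(t^*)$. Using tiles with both sides $\kappa\rho$, we find that
$J$ has at most $C/\rho$ pinches with $\rho\le g<2\rho$, hence at most
$C/\varepsilon$ in all. For any $t$, a minimizer of $t'\mapsto g(t')\mu^{-|t'-t|}$
is a pinch by the triangle inequality, and it lies within $C\log(1/\varepsilon)$
of $t$. Thus $|J|\le C\varepsilon^{-1}\log(1/\varepsilon)$.
\end{proof}

\subsection{The lower bound}

We need two ingredients. The first is a cycle of vertices of the cube along
which each input determines the states before and after it.

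\begin{Lemma}\label{cycle}
Let $A$ be generic. There are $T\ge1$, with $T\ge2$ if $d\ge3$, a sign
$\eta=\pm1$, and sign vectors $\sigma_t$, $t\in\Z$, such that:
\begin{itemize}
\item[(i)] $\sigma_{t+T}=\eta\sigma_t$, and the $2T$ vectors
$\pm\sigma_0,\dots,\pm\sigma_{T-1}$ are distinct;
\item[(ii)] for each $t$ some $\nu\in\R^d$ has $\sgn\nu=\sigma_{t+1}$ and
$\sgn(A^T\nu)=-\sigma_t$, where $A^T$ is the transpose.
\end{itemize}
\end{Lemma}

The second is an integer recurrence that runs for a long time but not forever.
Fix an invariant mean $\mean$, that is, a positive shift-invariant linear
functional on $\ell^\infty(\Z)$ with $\mean(1)=1$.

\begin{Lemma}\label{counter}
Let $T\ge1$, with $T\ge2$ if $d\ge3$. For each $N\ge2$ there are a set
$\mathcal S$ of at most $CN$ letters and maps
$f_{t,j}:\mathcal S\to\Z\cap[-CN,CN]$, for $0\le j<d$ and $T$-periodic in $t$,
such that the residuals
\[
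r_t=\sum_{j=0}^{d-1}f_{t-j,j}(s_{t-j})
\]
of sequences of letters $(s_t)$ have these properties:
\begin{itemize}
\item[(i)] $\mean(r)\ge0$ for every bi-infinite sequence;
\item[(ii)] no bi-infinite sequence has $r\equiv0$;
\item[(iii)] some $s_0,\dots,s_n$ with $n\ge N^{d-1}$ has $r_t=0$ for
$d-1\le t\le n$.
\end{itemize}
The constant $C$ depends only on $d$.
\end{Lemma}

\emph{Proofs:} See the Appendix. $\diamondsuit$

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}(a)]
Since $\tau\ge1$, we may assume that $\varepsilon$ is small. We take $B=I$. We use
a large constant $K$ and a small constant $\gamma$, both depending only on $A$,
and we assume $3\varepsilon\le\gamma$.

\emph{Step 1: encoding the residuals.} Write
$\det(\zeta I-A)=\sum_{i=0}^d\chi_i\zeta^{d-i}$. If
$\Delta(t+1)=A\Delta(t)+w(t)$ and $\psi(t)=e_1^T\Delta(t)$, the Cayley--Hamilton
theorem gives
\[
\sum_{i=0}^d\chi_i\psi(t+1-i)=\sum_{j=0}^{d-1}c_jw(t-j),\qquad
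c_j=\sum_{i=0}^j\chi_ie_1^TA^{j-i}.
\]
The rows $c_0,\dots,c_{d-1}$ are independent by Lemma \ref{gen}(b).

On the space of real sequences with $\alpha_{t+T}=\eta\alpha_t$, the map
$\alpha\mapsto\alpha'$ given by $\alpha'_t=\sum_i\chi_i\alpha_{t-1+i}$ is
invertible, because $A$ has no eigenvalue of modulus one. The condition
$\sgn\alpha'_t=\sigma_{t,1}$ for all $t$, where $\sigma_{t,1}$ is the first
coordinate of $\sigma_t$, therefore defines a nonempty open set. Fix an $\alpha$
in this set with no zero term. For $s\in\mathcal S$ define $w_t(s)\in\R^d$ by
\[
\alpha_{t+j}\,c_jw_t(s)=K\varepsilon f_{t,j}(s)\qquad(0\le j<d).
\]
Then $w_{t+T}=\eta w_t$ and $\|w_t(s)\|\le CK\varepsilon N$. For the inputs
$w(t)=w_t(s_t)$ we obtain
\begin{equation}\label{res}
\alpha_t\sum_{i=0}^d\chi_i\psi(t+1-i)=K\varepsilon r_t .
\end{equation}

\emph{Step 2: the alphabet and a long orbit.} Let $\bar z_t$ be $\sigma_t$ with
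all coordinates but the first multiplied by $1-\gamma$. Put
\[
v_t(s)=\bar z_{t+1}-A\bar z_t+w_t(s),
\]
so that $v_{t+T}=\eta v_t$. Let $\U$ consist of one pair $\{u,u+v_t(s)\}$ for each
$0\le t<T$ and $s\in\mathcal S$. Place the pairs at mutual distance greater than
$2(1+\|A\|)$. An orbit in $[-2,2]^d$ can then use only the inputs $0$ and
$\pm v_t(s)$.

Take the letters of Lemma \ref{counter}(iii). By Lemma \ref{gen}(b) we can choose
$\Delta(0)$ so that $\psi(0)=\dots=\psi(d-1)=0$. By \eqref{res}, $\psi(t)=0$ for
$0\le t\le n+1$, and the estimate \eqref{obs} with $p=1$ gives
$\|\Delta(t)\|\le CK\varepsilon N$. Choose
$N=\lfloor c\gamma/(K\varepsilon)\rfloor$, with $c$ so small that these
$\Delta(t)$ and all $w_t(s)$ have norm at most $\gamma$. Then
$z(t)=\bar z_t+\Delta(t)$ is an orbit in $[-1,1]^d$ with inputs $v_t(s_t)$. For
small $\gamma$ these inputs are nonzero, since $\sigma_{t+1}\ne A\sigma_t$. By
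Lemma \ref{kron},
\[
\tau(1+\varepsilon)>N^{d-1}\ge c\,\varepsilon^{1-d}.
\]
Since $(1+\varepsilon)^2\le1+3\varepsilon$, it remains to prove that no proper
bi-infinite orbit has $\|z\|\le1+3\varepsilon$. Suppose that there is one.

\emph{Step 3: the orbit follows the cycle.} Let $z'-Az=v_t(s)$ with
$\|z\|,\|z'\|\le1+\gamma$, and take $\nu$ from Lemma \ref{cycle}(ii). Then
\begin{multline*}
\sum_i|\nu_i|(1+\gamma-\sigma_{t+1,i}z'_i)
+\sum_i|(A^T\nu)_i|(1+\gamma-\sigma_{t,i}z_i)\\
=(1+\gamma)\,\nu\cdot(\sigma_{t+1}-A\sigma_t)-\nu\cdot v_t(s)\le C\gamma .
\end{multline*}
All terms on the left are nonnegative. Hence
\begin{equation}\label{near}
\|z-\sigma_t\|\le C\gamma,\qquad\|z'-\sigma_{t+1}\|\le C\gamma .
\end{equation}

For small $\gamma$, no power $A^k$, $k\ge1$, maps a point within $C\gamma$ of a
sign vector $\sigma$ to a point within $C\gamma$ of a sign vector $\sigma'$.
Otherwise let $\gamma\to0$ along a subsequence. If $k$ stays bounded we get
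$A^k\sigma=\sigma'$. If $k\to\infty$ we get $\sigma\in E_c$ and $\sigma'\in E_e$.
Both contradict Lemma \ref{gen}(c), as one of $E_c,E_e$ is a proper subspace.

So the times with nonzero input form an interval. If it were finite, the state
at its beginning would lie in $E_e$ and the state at its end in $E_c$, because
the orbit is bounded. For small $\gamma$ this is again excluded by \eqref{near}
and Lemma \ref{gen}(c). The interval thus contains a half-line. Passing to a
limit of time shifts, we may assume that all inputs are nonzero. By \eqref{near}
and Lemma \ref{cycle}(i), an input $\pm v_t(s)$ can be followed only by an input
$\pm v_{t+1}(s')$ with the same sign. After a shift and a change of sign, the
input at each time $t$ is $v_t(s_t)$ for some letter $s_t$.

\emph{Step 4: inequalities become equations.} Equation \eqref{res} now holds for
all $t$, with $\Delta(t)=z(t)-\bar z_t$. The bounded sequence
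$Y_t=\sigma_{t,1}\psi(t)/\varepsilon$ satisfies $Y_t\le3$. Let $Y^\pm$ be its
positive and negative parts. The constants in this step do not depend on $K$,
$\gamma$, $N$ or $\varepsilon$. Taking means in \eqref{res} gives
\[
\mean(|\alpha'|\,Y)=K\mean(r)\ge0 .
\]
Hence $\mean(Y^-)\le C\mean(Y^+)$. Using \eqref{res} again,
\[
K\mean(|r|)\le C\mean(|Y|)\le C\mean(Y^+).
\]
The characteristic polynomial has no root on the unit circle, so the convolution
in \eqref{res} has an inverse on $\ell^\infty(\Z)$ with exponentially decaying
coefficients. That is, $|Y_t|\le CK\sum_{j\in\Z}\lambda^{|j|}|r_{t-j}|$ for some
$\lambda<1$. As the $r_t$ are integers, $\sqrt{|r_t|}\le|r_t|$, and so
\[
Y_t^+\le\sqrt{3|Y_t|}\le C\sqrt K\sum_{j\in\Z}\lambda^{|j|/2}|r_{t-j}| .
\]
It follows that $K\mean(|r|)\le C\sqrt K\,\mean(|r|)$. For large $K$ this forces
$\mean(|r|)=0$. The integer sequence $r$ therefore vanishes on arbitrarily long
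intervals. A limit of shifts of $(s_t)$ by multiples of $T$ has $r\equiv0$, which
contradicts Lemma \ref{counter}(ii).
\end{proof}

\section{Systems with fewer outputs than states}

An unmeasured direction can hold the state of a finite automaton. Let $\Gamma$ be
a finite directed graph with a vector $w_e\in\R^d$ on each edge $e$ and an offset
$o_q\in\R^p$ at each vertex $q$. A \emph{run} is a walk, with vertices $q_t$ and
edges $e(t)$, together with a bounded solution of $\xi(t+1)=A\xi(t)+w_{e(t)}$. Its
\emph{signal} is the sequence $\pi_p\xi(t)+o_{q_t}$.

\begin{Lemma}\label{graph}
Let $A$ be hyperbolic and $(A,\pi_p)$ observable. Suppose that some
$h\in\ker\pi_p$ has $\pi_p(\zeta I-A)^{-1}h\ne0$ for all $|\zeta|=1$. For every
such graph $\Gamma$ with at least one edge there is an alphabet $\U\subset\R^d$
such that, with $B=I$:
\begin{itemize}
\item[(i)] the signal of every run equals $\pi_pz$ for an orbit all of whose
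inputs are nonzero;
\item[(ii)] for every proper bi-infinite orbit with $\|\pi_pz\|\le2$, one of
$\pm\pi_pz$ is the signal of a bi-infinite run.
\end{itemize}
\end{Lemma}

\emph{Proof:} See the Appendix. $\diamondsuit$

\begin{proof}[Proof of Theorem \ref{main}(b)]
By Lemma \ref{gen}, Lemma \ref{graph} applies with $h=e_d$. Let $\Gamma$ be a path
with $n$ edges and with zero vectors and offsets. It has no bi-infinite run, so
$\delta^*\ge2$. The run with $\xi\equiv0$ gives $\tau(1)=\tau_D(1)>n$.
\end{proof}

So far the alphabet has grown with the window. In the next theorem only the rate
varies.

\begin{Theorem}\label{single}
Let $d\ge4$ be even and let $\theta<d-2$. There is an observable system
\eqref{sys}, with hyperbolic $A$ and $p=d-1$, such that $\delta^*=1$ and, for all
small $\varepsilon>0$,
\[
c\,\varepsilon^{-\theta}\le\tau(1-\varepsilon)=\tau_D(1-\varepsilon)
\le C\varepsilon^{1-d}.
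\]
\end{Theorem}

\begin{proof}
Write $d=2r+2$. Fix integers $b,\Lambda\ge2$, put $L=r\Lambda$, and choose a
transcendental $\beta\in[33b,34b]$. We build $r$ delay lines, each from one
contracting and one expanding coordinate, and let a counter circulate in them.
Two further coordinates check that the lines copy correctly.

\emph{Step 1: symbols and coordinates.} The symbol at time $t$ consists of:
\begin{itemize}
\item a marker $m_t\in\{0,1\}$;
\item for each track $i=0,\dots,r-1$, a read digit $a^i_t$ and a written digit
$\omega^i_t$ in $\{0,\dots,b-1\}$;
\item $L$ guessed digits $g_{t,1},\dots,g_{t,L}$ in $\Z\cap(-b,7b)$.
\end{itemize}
A bi-infinite sequence of symbols defines $\xi=(P_i,F_i,G,S)\in\R^d$ by
\begin{align*}
P_i(t)&=\sum_{j\ge1}\beta^{-j}(\omega^i_{t-j}+2b\,m_{t-j}),&
G(t)&=\sum_{j\ge1}\sum_{k=1}^L\beta^{-L(j-1)-k}g_{t-j,k},\\
F_i(t)&=\sum_{j\ge1}\beta^{-j}(-a^i_{t+j-1}+4b\,m_{t+j}),&
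S(t)&=\frac12\sum_{j\ge1}\beta^{-Lj}m_{t-j}.
\end{align*}
This is the bounded solution of $\xi(t+1)=A\xi(t)+w(t)$, where $w(t)$ depends only
on the symbol at time $t$ and on $m_{t+1}$. The diagonal matrix $A$ acts by
$\beta^{-1}$ on the $P_i$, by $\beta$ on the $F_i$, and by $\beta^{-L}$ on $G$ and
$S$. The coefficient of $\beta^{-j}$ in $P_i(t)+F_i(t)$ is
\begin{equation}\label{digit}
(\omega^i_{t-j}-a^i_{t+j-1})+2b\,m_{t-j}+4b\,m_{t+j}.
\end{equation}
This integer lies in $(-b,7b)$. It determines the difference in parentheses and
the two markers.

\emph{Step 2: the rules.} A \emph{block} starts at each time with $m_t=1$. Number
the blocks consecutively. A \emph{segment} of track $i$ consists of $r$
consecutive blocks, the first of which has number $\equiv i\pmod r$. \emph{Round}
$s$ of track $i$ consists of the $2\Lambda-1$ segments starting at block
$i+s(2L-r)$. We impose two rules.
\begin{itemize}
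\item[(R1)] If a block of length $n$ ends just before time $t$, order its $Ln$
guessed digits as they appear in the series $G(t)$. Each has the form
\eqref{digit} with equal markers. Exactly $L$ have markers equal to $1$, and the
last digit is one of these. After the $(L-r)$-th of these, all digits have
difference $0$.
\item[(R2)] In round $s$ of track $i$ the written word equals the read word,
unless $s\equiv2i\pmod{2r}$. In that case it equals the read word plus an incoming
carry, in base $b$ with the least significant digit first, and the round emits an
outgoing carry. The incoming carry is $1$ for $i=0$. For $i>0$ it is the carry
emitted by round $s-2$ of track $i-1$.
\end{itemize}
Both rules can be checked with finite memory, independently of the block lengths:
(R1) is a regular condition on each block, and (R2) needs only the carries and the
block number modulo $2r(2L-r)$. Take the graph of such a checker, with symbols on
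its edges. Let the vertex at time $t$ also record $m_t$ and the previous edge.
Delete the edges at which track $r-1$ emits the carry $1$, an event that we call
\emph{overflow}. The resulting graph is $\Gamma$.

\emph{Step 3: the outputs.} Put $\ell_i^\pm=S\pm(P_i+F_i-G)$. The \emph{tested
values} are $S(t)$ at all times, and $\ell_i^\pm(\xi(t))$ whenever a block with
number $\equiv i\pmod r$ starts at $t$. As outputs take the $2r+1$ linear forms
\[
S,\qquad\ell_i^+,\qquad\ell_i^-A^{-1}\qquad(0\le i<r),
\]
multiplied by small positive numbers $\kappa_1,\dots,\kappa_p$ that are linearly
independent over $\mathbb Q(\beta)$. The forms are independent, since the
coefficients of $(P_i,F_i)$ in $\ell_i^+$ and $\ell_i^-A^{-1}$ are $(1,1)$ and
$-(\beta,\beta^{-1})$. A change of basis therefore turns the output map into
$\pi_p$.

The output map is injective on each of the three eigenspaces of $A$. So its kernel
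is spanned by a vector $h$ that is not an eigenvector. Thus the system is
observable, $(\zeta I-A)^{-1}h$ is never a multiple of $h$, and Lemma \ref{graph}
applies. Lemma \ref{kron} applies too. Indeed, let $\ell_1,\dots,\ell_p$ be the
forms above, and suppose that $\sum_j\kappa_j\ell_jq_j(A)=0$ with integer
polynomials $q_j$. Each $\ell_jq_j(A)$ has coefficients in $\mathbb Q(\beta)$ and so
vanishes. Its coefficient of $S$ gives $q_j(\beta^{-L})=0$, whence $q_j=0$.

Since $\ell_i^-A^{-1}\xi(t+1)=\ell_i^-\xi(t)+\ell_i^-A^{-1}w(t)$, and $w(t)$ is known
to the vertex at time $t+1$, we can choose the offsets as follows. Each tested
value $X$ appears in the signal as $-1+\kappa_jX$, at time $t$ for $S$ and
$\ell_i^+$, and at time $t+1$ for $\ell_i^-$. All other offsets are zero. As $\xi$ is
uniformly bounded, we can take the $\kappa_j$ so small that all the numbers
$\kappa_jX$, and all other entries of the signal, have modulus at most $1/2$. Let
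$\U$ be given by Lemma \ref{graph}.

\emph{Step 4: $\delta^*\ge1$.} Otherwise there is a bi-infinite run whose tested
values have a positive lower bound. The bound on $S$ shows that markers occur with
bounded gaps. Let a block with number $\equiv i\pmod r$ start at $t$, and let the
preceding block have length $n$. Then
\begin{equation}\label{S}
\tfrac12\beta^{-Ln}\le S(t)<\tfrac34\beta^{-Ln}.
\end{equation}
The digits of $P_i+F_i$ and of $G$ differ by less than $8b$, and
$8b/(\beta-1)\le1/4$. Consequently
\begin{equation}\label{dich}
|(P_i+F_i-G)(t)|\ \begin{cases}
\le\frac14\beta^{-Ln}&\text{if the first $Ln$ digits agree,}\\[2pt]
\ge\frac34\beta^{-Ln}&\text{otherwise.}
\end{cases}
\end{equation}
Both values $\ell_i^\pm(\xi(t))$ are positive, so the digits agree. By (R1),
$m_{t-j}=m_{t+j}$ for $j\le Ln$. Hence all blocks have the same length $n$. By (R1)
again,
\[
a^i_{t+j-1}=\omega^i_{t-j}\qquad\text{for }(L-r)n<j\le Ln .
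\]
Thus the word read in a segment is the reverse of the word written $2\Lambda-1$
segments earlier. Each round reads what the preceding round wrote, with every
segment reversed. The reversals cancel after $2r$ rounds. By (R2), the words read
by the $r$ tracks in their adding rounds form one counter with $r(2L-r)n$ digits,
which increases by one every $2r$ rounds. It must overflow, which $\Gamma$ forbids.

\emph{Step 5: long orbits.} Fix $n\ge1$. Take blocks of length $n$, let the counter
just described run cyclically for all times, and make all guesses correctly. This
sequence obeys (R1) and (R2). By \eqref{S}, \eqref{dich} and the definition of $S$,
all tested values are at least $\frac14\beta^{-Ln}$. Between two overflows we obtain
a run in $\Gamma$ with at least $b^{r(2L-r)n}$ steps and with signal of norm at most
$1-c\beta^{-Ln}$. Taking the largest $n$ with $c\beta^{-Ln}>\varepsilon$ gives
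\[
\tau(1-\varepsilon)\ge c\,\varepsilon^{-\theta_0},\qquad
\theta_0=\Big(2r-\frac r\Lambda\Big)\frac{\log b}{\log\beta}.
\]
For large $b$ and $\Lambda$ we have $\theta_0>\theta$. The window is unbounded as
$\delta\uparrow1$, so Theorem \ref{upper} excludes $\delta^*>1$. That theorem also
gives the upper bound.
\end{proof}

\section{Examples}

\begin{Example}\label{ex1}
The lower bound does not hold for all matrices. Let $A$ be diagonal with positive
entries $a_i$, and let $p=d$. If $z'=Az+Bv$ with $v\ne0$ and
$\|z\|,\|z'\|<\delta$, then $|(Bv)_i|<(1+a_i)\delta$. The points
$\pm(I+A)^{-1}Bv$ form a proper periodic orbit, so $\delta^*<\delta$. Hence
$\mathcal W_{A,d}(\varepsilon)=1$ for all $\varepsilon>0$. This is the argument of
\cite[Proposition 2]{DPB}, applied to each coordinate. $\diamondsuit$
\end{Example}

\begin{Example}
Let the entries of $E$ be $e^{\sqrt q}$ for $d^2$ distinct primes $q$, and put
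$A=3I+\lambda E$ with $\lambda>0$ rational and small. By the Lindemann--Weierstrass
theorem, used as in \cite[Section 7]{DPB}, $A$ is generic. Also $\|A^{-1}\|<1$. By
Theorem \ref{main}, Lemma \ref{kron} and Remark \ref{delay}, the worst-case window
for $p=d$ is a pure delay of exact order $\varepsilon^{1-d}$. For $\lambda=0$ it
equals $1$ by Example \ref{ex1}. $\diamondsuit$
\end{Example}

\section{Conclusions}

The one-step inversion of scalar systems does not extend to any generic matrix of
higher dimension. With all coordinates measured, the worst-case window at margin
$\varepsilon$ has exponent exactly $d-1$. With fewer outputs the margin alone does
not bound it. Power laws also occur for a single system as the rate approaches its
critical value.

Three questions remain open. We do not know whether the logarithm is needed for
generic planar saddles. For single observable hyperbolic systems of even dimension
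$d\ge4$, we have only placed the best exponent between $d-2$ and $d-1$. Finally,
our constructions use $d$ input channels, and the exponent may be smaller with
fewer.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{close}}]
Suppose that $(i',j')$ is a return in $[-n,0]$ and $(i,j)$ is a return in $[1,n-1]$.
Define a bi-infinite sequence of indices $\iota(t)$ as follows. It repeats
$i'+1,\dots,j'$ in the past, then goes on from $j'$ to $j$, and then repeats
$i+1,\dots,j$ forever. At time $t$ use the input $v(\iota(t+1)-1)$. The nonzero input
$v(0)$ occurs.

The sequence $z(\iota(t))$ solves \eqref{diff} except at the jumps of $\iota$. Consider
a jump with $\iota(t_0)=j$ and $\iota(t_0+1)=i+1$, and put $\Delta=z(j)-z(i)$. The
defect at this jump is $-A\Delta$. It is removed by adding
\[
E(t)=A^{t-t_0}P_c\Delta\quad(t>t_0),\qquad
E(t)=-A^{t-t_0}P_e\Delta\quad(t\le t_0).
\]
For $t>t_0$ we have $\iota(t)>i$, and we set $k=(t-t_0)-(\iota(t)-i)$. For $t\le t_0$ we
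have $\iota(t)\le j$, and we set $k=(t_0-t)-(j-\iota(t))$. In both cases $k\ge0$, because
$\iota$ increases by at most one per step. The definition of a return gives
\[
\|E(t)\|\le M\kappa\mu^kg(\iota(t)).
\]
The same holds for the jumps of $(i',j')$. For fixed $t$, different jumps of one return
on one side of $t$ give different values of $k$. So the sum of all corrections at time
$t$ has norm at most $4M\kappa g(\iota(t))/(1-\mu)=g(\iota(t))/2$. We obtain a proper
bi-infinite orbit with $\|\pi_pz\|\le1+\varepsilon/2$, contrary to
$\delta^*\ge1+\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{cycle}}]
Form a directed graph on the classes $[\sigma]=\{\pm\sigma\}$ of sign vectors. Draw an
arrow from $[\sgn\nu]$ to $[\sgn A^T\nu]$ whenever neither vector has a zero coordinate.
Every class has an outgoing arrow, so there is a simple cycle. Traversing a simple
cycle of length $T$ backwards, and choosing the sign of each $\nu$ in turn, gives (i)
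and (ii). We must show that for $d\ge3$ some cycle is not a loop.

Otherwise the classes can be ordered so that no arrow leads to a later class. Let $O$
be an open orthant of the first class. The set $A^TO$ is open and connected, and a
dense subset of it lies in $O\cup-O$. So it lies in $O$ or in $-O$. After changing the
signs of coordinates, and possibly the sign of $A$, we may therefore assume that all
entries of $A^T$ are positive and that $O$ is the positive orthant.

A sign vector of the second class has the form $a-a'$, where $a,a'$ are nonzero
$0$--$1$ vectors with complementary supports. As $\lambda$ goes from $0$ to $\infty$, the
coordinates of $A^T(a-\lambda a')$ turn from positive to negative. By algebraic
independence they do so at distinct values of $\lambda$. This produces nested sign
patterns with $0,1,\dots,d-1$ negative coordinates, which belong to $d$ distinct
classes. But the arrows from the second class reach at most two classes.
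\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{counter}}]
For $d=2$ take $\mathcal S=\{0,\dots,N\}$ and $r_t=s_t-s_{t-1}+1$. Then $\mean(r)=1$, and
$s_t=N-t$ gives (iii).

Let $D=d-2\ge1$. The letters are the transitions of an automaton with states $(i,c)$,
where $0\le i<2D$ and $c\in\{0,1\}$. Each transition reads an integer $a$, writes an
integer $b$, and has a cost $e$.
\begin{itemize}
\item \emph{Active transitions}, for $i<D$ and $0\le a<N$. Write $a+c=a'+Nc'$ with
$0\le a'<N$. Go to $(i+1,c')$, with $b=-a'$ and $e=0$.
\item \emph{Passive transitions}, for $i\ge D$ and $|a|\le N$. Go to
$(i+1\bmod2D,\,1)$, with $b=-a$. The cost is $e=c$ if $i=D$, and $e=0$ otherwise.
\end{itemize}
Number the states $0,\dots,4D-1$, and let $q_t,q'_t$ be the source and target of $s_t$.
Put $Q=2(4D)^2$. Let $\vartheta_t=1$ if $T$ divides $t$, and $\vartheta_t=4D$ otherwise.
Define
\[
R_t=\vartheta_t(q_t-q'_{t-1})+Q(a_t-b_{t-D}),\qquad r_t=R_t-R_{t-1}+Qe_t .
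\]
The residual is a sum of functions of the single letters $s_t,\dots,s_{t-D-1}$, so it has
the required form. Since $R$ is bounded, $\mean(r)=Q\mean(e)\ge0$. This is (i).

Suppose that the letters form a walk, and put $k_t=a_t-b_{t-D}$. If $t$ is an active
time, then $a_{t+D}=k_{t+D}-a'_t$, and therefore
\begin{equation}\label{copy}
a_{t+2D}=a'_t+k_{t+2D}-k_{t+D}.
\end{equation}
If $k_t$ changes only at the first passive step of a cycle of $2D$ steps, the last two
terms cancel. The $D$ digits read at the active steps then form a counter in base $N$,
which increases by one in each cycle. A cost is paid exactly when it overflows.

For (ii), let $r\equiv0$. Then $R$ is a bounded nonincreasing integer sequence. So from
some time on $R_t$ is constant and $e_t=0$. The numbers $\vartheta_t(q_t-q'_{t-1})$ are
then congruent modulo $Q$ and less than $Q/2$ in modulus, hence equal. Since $T\ge2$,
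their common value is both less than $4D$ in modulus and divisible by $4D$. So it is
zero, the letters form a walk, and $k_t$ is constant. By \eqref{copy} the counter
overflows, contrary to $e_t=0$.

For (iii), start in state $(0,1)$ with $a_0=\dots=a_{D-1}=0$. For $t\ge D$ read
$a_t=b_{t-D}+k_t$, where $k_t=N-\sum_{j\le t}e_j$. This is well defined because $e_t$
depends only on the current state. As long as $k_t\ge0$, passive steps read integers of
modulus at most $N$, and active steps read digits by \eqref{copy}. Also $R_t=Qk_t$ for
$t\ge D$, so $r_t=0$ for $t\ge d-1$. One unit of cost is paid every $N^D$ cycles. The walk
therefore lasts more than $N^{D+1}=N^{d-1}$ steps.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{graph}}]
Lift each offset $o_q$ to $\hat o_q\in\R^d$. Replacing $\xi(t)$ by $\xi(t)+\hat o_{q_t}$,
and $w_e$ by $w_e+\hat o_{q'}-A\hat o_q$ on an edge from $q$ to $q'$, we may assume that
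all offsets vanish.

The function $H(\zeta)=\pi_p(\zeta I-A)^{-1}h$ has on the unit circle the smooth left
inverse $H^*/(H^*H)$, whose Fourier coefficients are summable. Hence every bounded
bi-infinite solution of $\xi(t+1)=A\xi(t)+w(t)+k(t)h$, with bounded $w$ and real $k$,
satisfies
\begin{equation}\label{inv}
\sup|k|\le C_0\big(\sup\|\pi_p\xi\|+\sup\|w\|\big),
\end{equation}
where $C_0$ depends only on $A$, $p$ and $h$.

Identify the vertices with distinct positive integers, and give the edges distinct
integer numbers $n_e$. For an edge $e$ from $q$ to $q'$ put
\[
v_e=w_e+K(q'h-qAh),\qquad\text{and let}\qquad
\U=\bigcup_e\{K'n_eh,\ K'n_eh+v_e\}.
\]
We choose first $K$ and then $K'$ large. By observability $h$ is not an eigenvector, so
$v_e\ne0$. For a run, $z(t)=\xi(t)+Kq_th$ is an orbit with inputs $v_{e(t)}$. This proves
(i).

An orbit as in (ii) is bounded by \eqref{obs}. Each of its inputs is $K'(n_e-n_{e'})h$
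plus a vector bounded independently of $K'$. For large $K'$, \eqref{inv} forces $e=e'$.
So all inputs are $0$ or $\pm v_e$. Regard $-v_e$ as an edge from $-q$ to $-q'$ with vector
$-w_e$, and $0$ as a loop with vector $0$ at a new vertex $0$. Let the edge used at time
$t$ go from $q_t$ to $q'_t$ and carry the vector $w(t)$. Then $\xi(t)=z(t)-Kq_th$ satisfies
\[
\xi(t+1)=A\xi(t)+w(t)+K(q'_t-q_{t+1})h,\qquad\pi_p\xi=\pi_pz .
\]
For large $K$, \eqref{inv} forces $q'_t=q_{t+1}$, so the edges form a walk. As the orbit is
proper, this walk lies in $\Gamma$ or in its negative copy.
\end{proof}

\section{Notations}

\begin{itemize}
\item $\tau(\delta)$, $\tau_D(\delta)$: the window and the D-window (Definition 1);
\item $\delta^*$, $\varepsilon$: the critical rate and the margin (Definition 2);
\item $\mathcal W_{A,p}(\varepsilon)$: the worst-case window (Definition 2);
\item $E_c,E_e$: the contractive and expansive subspaces, with projections $P_c,P_e$ and
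dimensions $d_c,d_e$ (Section 4);
\item $\rho^+,\rho^-$: the tolerances along an orbit (Section 5.1);
\item $\sigma_t$: the cycle of sign vectors (Lemma \ref{cycle});
\item $r_t$, $\mean$: the residuals and the invariant mean (Lemma \ref{counter}).
\end{itemize}

\end{document}
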